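# Exactly sampling convolution powers of self-decomposable distributions from a black box

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that an infinitely divisible distribution $\mu$ can be sampled, but that no formula for it is available. We ask whether its convolution power $\mu^t$ can then be sampled exactly. First, for every $t>0$ we construct one algorithm which does so for all self-decomposable distributions on the real line. For $t\le1/8$ it returns $t$ times one of the variates it has drawn. The number of variates drawn has a polynomial tail, uniformly over the whole class and without conditions on moments, scale, or smoothness. Second, for $t<1$ we show that the tail exponent is optimal up to an absolute factor. The uniform bound holds although $\mu^t$ cannot be estimated uniformly in total variation. Third, we obtain an exact algorithm, without a rate, for all compound Poisson distributions on the nonnegative integers, and apply it to nested Archimedean copulas. For non-integer $t$, no algorithm works for all infinitely divisible distributions. Cost always means the number of variates drawn; arithmetic is not counted.

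**Keywords**

Convolution powers, self-decomposable distributions, Lévy processes, exact sampling, Bernoulli factories, nested Archimedean copulas.

**AMS subject classifications**

Primary 65C10; secondary 60E07, 60E10, 60G51, 62H05.

## 1 Introduction

Many distributions are easy to sample while their convolution roots are not. The lognormal, Pareto, and Student distributions are examples. Each is the law of a Lévy process at time one, but the usual generators do not give the increments over other time steps.

The same difficulty arises for nested Archimedean copulas. Hofert (2009, Section 3.3) constructs such copulas by raising a Laplace-Stieltjes transform $\psi$ to a random power. He points out that no general strategy is known for sampling the distribution belonging to a power of $\psi$, even when the one belonging to $\psi$ is easy to sample. His fast rejection algorithm also presupposes a sampler for the roots $\psi^{1/m}$.

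Existing exact methods use analytic information. They treat a particular family, as in Devroye (2009), a class of Lévy densities, as in Chi (2012), or a given characteristic function, as in Devroye (1981). The copula sampler of Yang and Li (2026) uses derivatives of the generators. Data thinning, see Neufeld et al. (2024), splits a variate into independent summands within specified parametric families. Nonparametric estimators, see Buchmann and Grübel (2003) and Neumann and Reiß (2009), need only samples but give approximations. Exact sampling from samples alone is the subject of Bernoulli factories, see Keane and O'Brien (1994), Nacu and Peres (2005), and Paes Leme and Schneider (2022), where the unknown input consists of finitely many coins.

In this paper we give a general strategy which uses nothing but the sampler. Our main result is that one algorithm turns independent variates from any self-decomposable distribution $\mu$ into an exact variate from $\mu^t$. For $t\le1/8$, the number $N$ of variates it draws satisfies $\mathbb P(N>n)\le Cn^{-t/420}$, where $C$ depends only on $t$. Larger $t$ follow by addition. Conversely, for $t<1$ every algorithm valid on this class has $\mathbb E[N^t]=\infty$ at the exponential distribution. The result thus determines what a sampler alone makes possible. It is not a competitor to special-purpose generators.

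The proof rests on a comparison of $X_t/t$ with $X_1$, where $(X_s)$ is the Lévy process belonging to $\mu$. We show that the ratio of their densities is bounded below by a constant, and that it can be estimated from below at a rate independent of $\mu$. Where $\mu$ is spread thinly over many orders of magnitude, the densities themselves cannot be estimated. There, the ratio has a sharp lower bound in terms of a single probability.

Section 2 fixes the model and recalls the results we use. Section 3 contains the main theorem, its proof, and the lower bounds. Section 4 treats examples, discrete distributions, and nested copulas. Section 5 concludes.

## 2 Convolution powers and black-box algorithms

For an infinitely divisible distribution $\mu$ on $\mathbb R$, let $(X_s)_{s\ge0}$ be the Lévy process with $X_1\sim\mu$, and let $\mu^s$ be the law of $X_s$. Its characteristic function is $\varphi_\mu^s=\exp(s\log\varphi_\mu)$, where the logarithm is continuous and vanishes at zero.

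Let $\psi_0$ and $\psi$ be Laplace-Stieltjes transforms of distributions on $(0,\infty)$, the second infinitely divisible, and put $\psi_1=\psi_0(-\log\psi)$. The nested Archimedean copula with outer generator $\psi_0$ and inner generator $\psi_1$ is sampled as follows.

**Algorithm 2.1 (McNeil (2008), Hofert (2009))**

(1) Sample $T$ with transform $\psi_0$.

(2) Sample $W$ with transform $\psi^T$.

(3) Sample i.i.d. $E_0,\dots,E_d\sim\mathrm{Exp}(1)$ and return $(\psi_0(E_0/T),\psi_1(E_1/W),\dots,\psi_1(E_d/W))$.

Our problem is Step (2). A *black-box algorithm* has access to its own random numbers and to i.i.d. variates $V_1,V_2,\ldots$ from an unknown distribution. It stops at an almost surely finite stopping time $N$, the number of *calls*, and returns a measurable function of what it has seen. Only calls are counted. In particular, we do not bound the work needed for the fitting step in Section 3.1.

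A *$p$-coin* is a procedure that succeeds with probability $p$, independently at each use.

**Theorem 2.2 (Huber (2016))**
Given $K>1$ and $\varepsilon\in(0,1)$, there is an algorithm which turns any $p$-coin with $Kp\le1-\varepsilon$ into a $Kp$-coin, using at most $9.5K/\varepsilon$ flips in expectation.

We write $d_K$ for the supremum distance between distribution functions. By Massart (1990), the empirical distribution $\nu_n$ of $n$ variates from $\nu$ satisfies
$$\mathbb P(d_K(\nu_n,\nu)\ge r)\le2e^{-2nr^2}.\tag{1}$$

A random variable $X$ is *self-decomposable* if for every $\lambda>1$ there is a random variable $Z$, independent of $X$, with
$$\lambda X\overset d=X+Z.\tag{2}$$
Let $\mathcal L$ be the class of nondegenerate self-decomposable distributions on $\mathbb R$. It is closed under invertible affine maps and convolution. By (2), $|\varphi_\mu(\xi)|$ is nonincreasing in $|\xi|$ for $\mu\in\mathcal L$.

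**Theorem 2.3 (Yamazato (1978); Sato (1999, Sections 15, 27, 53))**
Every $\mu\in\mathcal L$ is infinitely divisible and has a unimodal density, and $\mu^s\in\mathcal L$ for all $s>0$.

## 3 Exactly sampling convolution powers

**Theorem 3.1**
Let $t>0$ and $m=\lceil8t\rceil$. There are a black-box algorithm and a constant $C$, both depending only on $t$, such that the following holds for every self-decomposable distribution $\mu$ on $\mathbb R$.

(1) The output has distribution $\mu^t$. It equals $t$ times the mean of $m$ of the variates drawn.

(2) $\mathbb P(N>n)\le Cn^{-t/(420m)}$ for all $n\in\mathbb N$.

The proof occupies Sections 3.1 to 3.4.

### 3.1 Exact selection from local minorants

Let $\Theta$ be a class of distributions on $\mathbb R$ containing a $d_K$-dense sequence $(\mu_j)$. For each $\nu\in\Theta$, let $R_\nu$ be a probability density with respect to $\nu$. Given a black box for $\nu$, we want to select a variate with distribution $R_\nu\,d\nu$. We assume that two measurable ingredients are known.

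(a) A function $b:\mathbb R\to(0,1]$ with $b\le R_\nu$ $\nu$-a.e. for all $\nu\in\Theta$.

(b) For $\mu\in\Theta$ and $r\in(0,1)$, a *minorant* $\Lambda_{\mu,r}:\mathbb R\to[0,1/r]$. It vanishes where $b<r$, and $\Lambda_{\mu,r}\le R_\nu$ $\nu$-a.e. for all $\nu\in\Theta$ with $d_K(\mu,\nu)\le r$.

The mass missed by the minorants is
$$D_\nu(r)=\sup\Big\{1-\int\Lambda_{\mu,r}\,d\nu:\ \mu\in\Theta,\ d_K(\mu,\nu)\le r\Big\}.$$

We write the target as a series of nonnegative terms and obtain the terms by subtracting coins. These ideas go back to Keane and O'Brien (1994) and Nacu and Peres (2005). Fix the unknown $\nu$ and write $R=R_\nu$. Inequalities in $x$ are meant $\nu$-a.e.

For $k\in\mathbb N$ put $r=2^{-k}$ and draw $n=\lceil2r^{-2}\log(2r^{-3})\rceil$ variates. Let $\mu$ be the first $\mu_j$ with $d_K(\mu_j,\nu_n)<r/2$, and set $L_k(x)=(1-r)\Lambda_{\mu,r}(x)$. If there is no such $\mu_j$, set $L_k(x)=0$. By (1), with probability at least $1-r^3$ the fit exists and $d_K(\mu,\nu)\le r$.

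Let $\ell_k(x)=\mathbb E[L_k(x)]$. Where $b<r$ we have $\ell_k=0$, and elsewhere $\ell_k\le(1-r)R+r^2$. Hence
$$\ell_k\le R,\qquad\int\ell_k\,d\nu\ge1-D_\nu(r)-2r.$$

The functions $S_k=\max(b,\ell_1,\dots,\ell_k)$ increase in $k$ and do not exceed $R$. Define $\hat S_k(x)\in[b(x),2^k]$ by replacing each $\ell_i(x)$ by the mean of $\lceil(8k4^k/b(x))^2\rceil$ independent copies of $L_i(x)$. Bounding the standard deviations of these $k$ means gives $|\mathbb E[\hat S_k]-S_k|\le2^{-k}b/8$.

Put $p_0=0$, $p_k=(1-2^{-k})\mathbb E[\hat S_k]$, and $\rho_k=1-\int p_k\,d\nu$. For $k\ge1$ it follows that
$$p_k-p_{k-1}\ge2^{-k-1}b,\qquad p_k\le(1-2^{-k-1})R,\qquad2^{-k-1}\le\rho_k\le D_\nu(2^{-k})+2^{2-k}.\tag{3}$$

One evaluation of $\hat S_k(x)$ yields a $2^{-k}p_k(x)$-coin, and one of $\hat S_{k-1}(x)$ yields a $2^{-k}p_{k-1}(x)$-coin. From these we build two further coins.

- The *acceptance coin* has probability $2^{-k}(p_k-p_{k-1})(x)$. Form a mixture coin with probability $(1-2^{-k}p_k(x)+2^{-k}p_{k-1}(x))/2$. Apply Theorem 2.2 with $K=2$ and $\varepsilon=4^{-k}b(x)/2$, and take the complement.
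- The *promotion coin* has probability $2^{-k}\rho_k$. Evaluation at a fresh variate gives a coin with probability $2^{-k}\int p_k\,d\nu$. Apply Theorem 2.2 with $K=2^k$ and $\varepsilon=2^{-k-1}$, take the complement, and retain a success with probability $2^{-k}$.

The two coins compete as in the Bernoulli race of Dughmi et al. (2017).

**Algorithm 3.2 (Selection)**

(1) Set $k=1$.

(2) Go to Step (3) or Step (4), each with probability $1/2$.

(3) Draw $V$ and flip the acceptance coin of level $k$ at $x=V$. On success return $V$. Otherwise go to Step (2).

(4) Flip the promotion coin of level $k$. On success increase $k$ by one. Go to Step (2).

**Theorem 3.3**
If $D_\nu(r)\to0$ as $r\to0$, Algorithm 3.2 stops almost surely and its output has distribution $R_\nu\,d\nu$. If $b$ is constant, then
$$\mathbb P(N>2^{12k})\le D_\nu(2^{-k})+C2^{-k},\qquad k\in\mathbb N,$$
where $C$ depends only on $b$.

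**Proof**

A pass through Step (2) ends level $k$ with probability $2^{-k-1}\rho_{k-1}\ge4^{-k}/2$. The level therefore ends in promotion with probability $\rho_k/\rho_{k-1}$, and in an output with subdensity $(p_k-p_{k-1})/\rho_{k-1}$ with respect to $\nu$. By induction, level $k+1$ is reached with probability $\rho_k$, which tends to zero by (3). The output has density $\lim_kp_k\le R$. Both are probability densities, so they agree.

For constant $b$, one evaluation of $\hat S_k$ takes $O(k^364^k)$ calls. In expectation, a pass takes $O(4^k)$ evaluations and a level takes $O(4^k)$ passes. By Wald's identity, the first $k$ levels take $O(2^{11k})$ calls in expectation. Markov's inequality gives $\mathbb P(N>2^{12k})\le\rho_k+C2^{-k}$, and (3) completes the proof. □

### 3.2 Estimates for self-decomposable densities

In Sections 3.2 to 3.4 we fix $t\in(0,1/8]$. The positive constants $c$, $C$, and those in $O(\cdot)$ depend only on $t$.

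For $\mu\in\mathcal L$, let $f_s$ be the density of $X_s$, and let $g_s(x)=sf_s(sx)$ be the density of $X_s/s$. Write $f=f_1$ and $g=g_t$, and let $G$ be the distribution with density $g$. A superscript $\nu$ marks the same objects for $\nu\in\mathcal L$.

We use right-continuous versions of all densities. An inequality between them that holds for almost all arguments in an interval then also holds at its left endpoint. We use this without comment when applying convolution formulas.

**Lemma 3.4**
Let $\mu\in\mathcal L$, $0<s<u$, $\theta=s/u$, and $c_\theta=\theta(1-\theta)/4$. For almost all $y$,
$$c_\theta f_u(y)\le\mathbb E\big[f_s(y-X_{u-s})\,\mathbf 1\{y-X_{u-s}\ge\theta y\}\big].\tag{4}$$
Moreover, $g_s\ge\theta c_\theta g_u$, and for every interval $I$,
$$G(I)\le C\mu(I)^{t/2}.\tag{5}$$

**Proof**

Let $\Delta_1,\dots,\Delta_n$ be the increments over $n$ equal parts of $[0,u]$, and let $B_1,\dots,B_n$ be independent Bernoulli$(\theta)$ variables. Conditionally on the increments, we apply the standard fourth-moment argument to $Y=\sum_i(B_i-\theta)\Delta_i$. It is centered, and $\mathbb E[Y^4]\le\mathbb E[Y^2]^2/(\theta(1-\theta))$. The inequalities of Hölder and Cauchy-Schwarz give
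$$\theta(1-\theta)\mathbb E[Y^2]\le\mathbb E[|Y|]^2=4\mathbb E[Y^+]^2\le4\mathbb E[Y^2]\,\mathbb P(Y\ge0).$$
Thus $\mathbb P(Y\ge0)\ge c_\theta$, which also holds if $Y\equiv0$.

As $n\to\infty$, $(\sum_iB_i\Delta_i,X_u)$ converges in law to $(X_s,X_u)$. For every closed interval $I$, the portmanteau theorem yields
$$\mathbb P(X_u\in I,\ X_s\ge\theta X_u)\ge c_\theta\,\mathbb P(X_u\in I).$$
Passing to densities gives (4).

If $\theta y$ lies to the right of a mode of $f_s$, the right side of (4) is at most $f_s(\theta y)$. Reflection handles the other side. Hence $f_s(\theta y)\ge c_\theta f_u(y)$, which is the second claim.

Finally, let $n=\lfloor2/t\rfloor$, so that $nt>1$. The variable $X_{nt}/(nt)$ is the mean of $n$ independent variables with law $G$, so it lies in $I$ with probability at least $G(I)^n$. Since $g_1\ge cg_{nt}$, (5) follows. □

A unimodal density may have a peak too narrow to be seen in a sample. The next lemma bounds such a peak by a small multiple of $g$.

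**Lemma 3.5**
Let $\mu\in\mathcal L$. For almost all $x$ and all $w>0$,
$$f(x)\le\frac{\max(\mu[x-w,x],\mu[x,x+w])}{w}+Cg(x)\,\mu[x-2w,x+2w]^{1/2}.$$

**Proof**

Let $h=g_{1/2}$. A version of $f$ is $\bar f(x)=4\int_{y<x}h(y)h(2x-y)\,dy$. By reflection, assume that $x$ lies to the right of a mode of $h$. Let $x'\in[x-w,x]$.

For $y<x-2w$ we have $2x-y\ge2x'-y>x$, and so $h(2x-y)\le h(2x'-y)$. For the other $y<x$ we have $h(2x-y)\le h(x)$. Thus
$$\bar f(x)\le\bar f(x')+4h(x)\int_{x-2w}^xh(y)\,dy.$$
Average over $x'$. Then use $(\int_Ih)^2\le\mu(I)$ for intervals $I$, and $h\le Cg$ from Lemma 3.4. □

We need two Fourier facts. First, suppose an interval $I$ has distance at least $L$ from a mode of $f$. On $I$, $f$ is a mixture of indicators of intervals with total weight at most $1/L$. Hence
$$\Big|\int_Ie^{i\xi x}f(x)\,dx\Big|\le\frac2{L|\xi|}.\tag{6}$$
Second, $\tau(x)=(1-|x|)^+$ equals $\mathbb E[e^{i\Xi x}]$, where $\Xi$ has density $(1-\cos\xi)/(\pi\xi^2)$. We call the functions $\tau((\cdot-a)/w)$ *tents*.

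**Lemma 3.6**
If $\mu,\nu\in\mathcal L$ and $d_K(\mu,\nu)\le r\le1$, the integrals of any tent against $g$ and $g^\nu$ differ by at most $Cr^{t/2}$.

**Proof**

Fix $\xi\ne0$ and put $L=r^{-1/2}/|\xi|$. Consider the union of the intervals of radius $L$ about a mode of $\mu$ and a mode of $\nu$. By integration by parts, it contributes at most $r(4+4L|\xi|)$ to $|\varphi_\mu(\xi)-\varphi_\nu(\xi)|$. By (6), its complement contributes at most $12/(L|\xi|)$. Hence $|\varphi_\mu-\varphi_\nu|\le\kappa:=20\sqrt r$.

Since $|\varphi_\mu|$ is monotone in $|\xi|$, the set $\{|\varphi_\mu|\ge2\kappa\}$ is empty or an interval about zero. On it, $|\varphi_\nu/\varphi_\mu-1|\le1/2$. By continuity, $\log\varphi_\nu-\log\varphi_\mu$ is there the principal logarithm of this quotient, and so
$$|\varphi_\nu^t-\varphi_\mu^t|\le2\kappa|\varphi_\mu|^{t-1}\le(2\kappa)^t.$$
Off this set, both powers have modulus at most $(3\kappa)^t$. The claim follows from the representation of $\tau$. □

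**Lemma 3.7**
Let $X$ have a law in $\mathcal L$ with a mode in $[-a,a]$, and let $\lambda$ and $Z$ be as in (2). Then
$$\mathbb P(|Z|>2a)\,\mathbb P(|X|\le3a)\le2\,\mathbb P(a/\lambda<|X|\le3a).$$

**Proof**

For $|z|>2a$, unimodality gives $\mathbb P(|X+z|\le a)\le\mathbb P(a<|X|\le3a)$. Therefore
$$\mathbb P(|X|\le a/\lambda)=\mathbb P(|X+Z|\le a)\le\mathbb P(|Z|\le2a)\,\mathbb P(|X|\le3a)+\mathbb P(a<|X|\le3a).$$
Rearranging proves the claim. □

### 3.3 Scales which carry little mass

From now on, $\eta>0$ is smaller than a suitable constant depending only on $t$. We put
$$q=\eta^{2/t},\qquad\delta=q^2,$$
so that $\delta\le\eta^2q$. The following lemma is the key to uniformity. It bounds $g/f$ pointwise, and its hypothesis can be checked from samples.

**Lemma 3.8**
Let $\mu\in\mathcal L$, $x>0$, and $Q\in[q,1]$. Suppose that
$$|\mu[-y,y]-Q|\le\eta^2Q\quad\text{for all }y\in[\delta^8x,\delta^{-8}x].$$
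Then $g(x)\ge(1-C\eta)\,tQ^{t-1}f(x)$ and $G[-x,x]\ge Q^t-\eta$.

**Proof**

By scaling, assume $x=1$.

*Step 1: the hypothesis passes to all times.* If a unimodal law gives more mass to $[-a,a]$ than to $\{a<|y|\le3a\}$, its modes lie in $[-3a,3a]$. So the modes of $\mu$ lie in $[-3\delta^8,3\delta^8]$. Split the Fourier integral at $\pm\delta^8$ and $\pm\delta^{-8}$, and apply (6) to the outer part. This gives
$$\varphi_\mu(\xi)=Q(1+O(\eta^2)),\qquad\delta^4\le\xi\le\delta^{-4}.$$
On this interval, $\log\varphi_\mu=\log Q+2\pi ij+O(\eta^2)$ for one integer $j$.

We have $|\Xi|\in[\delta^2,\delta^{-2}]$ with probability $1-O(\delta^2)$. For $s\in[0,1]$ and $w\in[\delta^2,\delta^{-2}]$, it follows that
$$\mathbb E[\tau(X_s/w)]=\mathbb E[\operatorname{Re}\varphi_\mu^s(\Xi/w)]=Q^s\big(\cos(2\pi js)+O(\eta^2)\big).$$
If $j\ne0$, the choice $s=1/(2|j|)$ makes this negative, which is impossible. Hence $j=0$. Taking $w=\delta^2$ and $w=\delta^{-2}$, we obtain
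$$\mathbb P(|X_s|\le y)=Q^s(1+O(\eta^2)),\qquad s\in[0,1],\ y\in[\delta^2,1/\delta].\tag{7}$$
With $s=y=t$, this proves the claim about $G$. It also shows that the modes of $f_s$ lie in $[-3\delta^2,3\delta^2]$.

Put $\tilde f_s=f_s/Q^s$. It remains to prove $\tilde f_1(1)\le(1+C\eta)\tilde f_t(t)$.

*Step 2: dilation.* Let $s\in(0,1]$ and $1<\lambda\le1/\delta$, and write $\lambda X_s\overset d=X_s+Z$. Lemma 3.7 with $a=\delta$ and (7) give $\mathbb P(|Z|>2\delta)\le C\eta^2$. Comparing the densities of both sides, we get
$$f_s(y)\ge(1-C\eta^2)\,\lambda f_s(\lambda y+2\delta),\qquad y\ge t.\tag{8}$$
The choice $y=1/2$, $\lambda=1/\delta$ gives
$$f_s(1/\delta)\le2\delta f_s(1/2).\tag{9}$$

*Step 3: rough bounds.* For $u\in\{1/4,1/2\}$, apply (4) with $s=t$ and let $y\downarrow u$. By (7) and (9),
$$cf_u(u)\le f_t(t)\,\mathbb P(|X_{u-t}|\le1/\delta)+f_t(1/\delta)\le CQ^{u-t}f_t(t).$$
For $s\le1/4$ we also have $f_{1/4}(1/4)\ge f_s(1/3)\,\mathbb P(|X_{1/4-s}|\le\delta^2)$. Consequently,
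$$\tilde f_{1/2}(1/2)\le C\tilde f_t(t),\qquad\tilde f_s(1/3)\le C\tilde f_t(t)\quad\text{for }0<s\le1/4.\tag{10}$$

*Step 4: halving time.* For $s\le1/2$ we have $f_{2s}(y)=2\mathbb E[f_s(y-X_s)\mathbf 1\{X_s<y/2\}]$. Split the expectation according to whether $|X_s|\le\delta^2$, $\delta^2<|X_s|\le1/\delta$, or $X_s<-1/\delta$. By (7) and (9),
$$\tilde f_{2s}(y)\le2\tilde f_s(y-\delta^2)+C\eta^2\tilde f_s(y/2),\qquad y\in[2/3,1].$$
Let $n\in[1/\eta,2/\eta)$ be a power of two. Iterate this inequality $\log_2n$ times, starting from $2s=y=1$. Every error term is covered by (10), and their weights sum to at most $Cn\eta^2$. Hence
$$\tilde f_1(1)\le n\tilde f_{1/n}(1-\eta)+C\eta\tilde f_t(t).\tag{11}$$

*Step 5: reassembling time $t$.* Divide $[0,t]$ into $\lfloor nt\rfloor$ blocks of length $1/n$ and a remainder. For each full block, consider the event that the increments over all other pieces have modulus at most $\delta^2$. These events are disjoint on $\{X_t>1/2\}$. Since $n\delta^2\le\eta$, (7) gives
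$$\tilde f_t(1-2\eta)\ge\lfloor nt\rfloor(1-C\eta^2)^n\tilde f_{1/n}(1-\eta)\ge(1-C\eta)\,tn\tilde f_{1/n}(1-\eta).$$
Inequality (8) with $s=y=t$ and $\lambda=(1-3\eta)/t$ gives $t\tilde f_t(t)\ge(1-C\eta)\tilde f_t(1-2\eta)$. Thus $n\tilde f_{1/n}(1-\eta)\le(1+C\eta)\tilde f_t(t)$. Inserting this into (11) completes the proof. □

### 3.4 Uniform minorants

**Theorem 3.9**
Let $r=\eta^{35/t}$. For every $\mu\in\mathcal L$ there is a measurable $\Lambda:\mathbb R\to[0,1/r]$ such that every $\nu\in\mathcal L$ with $d_K(\mu,\nu)\le r$ satisfies
$$\Lambda f^\nu\le g^\nu\ \text{ a.e.},\qquad\int\Lambda\,d\nu\ge1-C\eta.$$

**Proof**

A translation moves $X_1$ and $X_t/t$ by the same amount, so we may assume that $0$ is a mode of $\mu$. Then $f(x)\le1/|x|$. Write $Q(y)=\mu[-y,y]$ and choose $a_0$ with $Q(a_0)=q$. By (5), $G[-a_0,a_0]\le C\eta$. We put $\Lambda=0$ on $(-a_0,a_0)$.

*Step 1: beyond some radius, all scales carry little mass.* Let $\lambda=2\delta^{-16}$. Let $a_1$ be the first of the numbers $a=\lambda a_0(3\lambda)^i$, $i\in\mathbb N_0$, for which
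$$Q(a/\lambda)\ge(1-\eta^2/8)\,Q(3a).$$
Each failure increases $\log Q$ by at least $\eta^2/8$, and $q\le Q\le1$ on $[a_0,\infty)$. Therefore
$$\log(a_1/a_0)\le C\eta^{-2}\log^2(1/\eta)\le\eta^{-3}.\tag{12}$$
By Lemma 3.7, $\mathbb P(|Z|>2a_1)\le\eta^2/4$ in (2). For all $y\ge2a_1$, independence then gives
$$Q(\delta^{16}y)=\mathbb P(|X_1+Z|\le2y)\ge(1-\eta^2/4)\,Q(y).\tag{13}$$

*Step 2: the outer zone.* Let $|x|\ge a_1$. By (13) with $y=\delta^{-8}|x|$, and since $2r\le\eta^2q/2$, both $\mu$ and $\nu$ satisfy the hypothesis of Lemma 3.8 at $|x|$ with the value $Q(|x|)$. With the constant from that lemma, put
$$\Lambda(x)=(1-C\eta)\,tQ(|x|)^{t-1}.$$
Then $\Lambda f^\nu\le g^\nu$ a.e. on this zone, by reflection for negative $x$.

The integral of $tQ(|x|)^{t-1}$ over the zone with respect to $\mu$ is $1-Q(a_1)^t$. On each half-line, $\Lambda$ is monotone and at most $1/q$. Replacing $\mu$ by $\nu$ thus changes its integral by at most $4r/q$. The second claim of Lemma 3.8 now gives
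$$\int_{|x|\ge a_1}\Lambda\,d\nu\ge1-G[-a_1,a_1]-C\eta.\tag{14}$$

*Step 3: a lower bound for $g^\nu$.* For $z>0$, the set $I_z=\{g>z\}\cap(-a_1,a_1)$ is an interval, and $\int_0^\infty|I_z|\,dz=G[-a_1,a_1]$. Call $z$ *good* if $z|I_z|\ge\eta^4$. The other levels contribute at most $C\eta$ to this integral:

- Levels below $\eta/a_1$ contribute at most $2\eta$.
- Levels above $z_1=1/(qa_0)$ contribute at most $G(I_{z_1})$. Since $|I_{z_1}|\le qa_0$, we have $\mu(I_{z_1})\le2q$, and (5) applies.
- By (12), the remaining levels that are not good contribute at most $\eta^4\log(a_1/(\eta qa_0))\le2\eta$.

For good $z$, remove from $I_z$ two end pieces of length $\eta|I_z|$, and call the rest $I_z^-$. The tent spanning an end piece has integral at least $z\eta|I_z|/2\ge\eta^5/2$ against $g$. By Lemma 3.6, its integral against $g^\nu$ is at least $(1-\eta)z\eta|I_z|/2$. So $g^\nu$ reaches $(1-\eta)z$ in both end pieces, and unimodality gives $g^\nu\ge(1-\eta)z$ on $I_z^-$.

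By (5), each end piece has $\mu$-mass at least $c\eta^{10/t}z\eta|I_z|$. Unimodality again gives $f\ge z/M$ on $I_z^-$, where $M=\eta^{-11/t}$.

Let $\underline g(x)$ be the Lebesgue measure of the set of good $z$ with $x\in I_z^-$, and let $A=\{a_0\le|x|<a_1\}$. Since $\underline g\le g$ and $G[-a_0,a_0]\le C\eta$, we have shown that
$$(1-\eta)\underline g\le g^\nu,\qquad\underline g\le Mf,\qquad\int_A\underline g\,dx\ge G[-a_1,a_1]-C\eta.\tag{15}$$

*Step 4: the middle zone.* Let $\omega=\eta^{23/t}$. For $x\in A$ put
$$v_\pm(x)=f((1\mp\omega)x)\pm\frac{2r}{\omega|x|},\qquad\Lambda(x)=(1-2\eta)\frac{\underline g(x)}{v_+(x)}.$$
Since $v_+\ge f$, we have $\Lambda\le M$ on $A$.

The averages of $f^\nu$ over the two intervals of length $w=\omega|x|$ adjacent to $x$ lie between $v_-(x)$ and $v_+(x)$. Moreover, $\nu[x-2w,x+2w]\le C\omega$. Unimodality and Lemma 3.5 therefore give
$$v_-\le f^\nu\le v_++C\sqrt\omega\,g^\nu\quad\text{a.e. on }A.$$
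As $M\sqrt\omega\le\eta^4$, the upper bound and (15) yield
$$\Lambda f^\nu\le(1-2\eta)\underline g+C\eta^4g^\nu\le g^\nu.$$
The lower bound yields $\Lambda f^\nu\ge(1-2\eta)\underline g-M(v_+-v_-)$. By (12),
$$M\int_A(v_+-v_-)\,dx\le M\big(3\omega+8r\eta^{-3}/\omega\big)\le\eta.$$
Hence $\int_A\Lambda\,d\nu\ge G[-a_1,a_1]-C\eta$. Adding (14) completes the proof. □

**Proof of Theorem 3.1**

Begin by drawing $\max(2,m)$ variates. If they coincide, return $t$ times their value. This handles degenerate $\mu$ and has probability zero for $\mu\in\mathcal L$.

Let $t\le1/8$. We apply Theorem 3.3 to $\Theta=\mathcal L$, which is separable because $L^1(\mathbb R)$ is. Put $R_\nu=g^\nu/f^\nu$. By (5), $G^\nu$ is carried by the interval on which $f^\nu>0$, so $R_\nu\,d\nu=dG^\nu$. Lemma 3.4 supplies the constant $b=t^2(1-t)/4$. Theorem 3.9 supplies the minorants for small $r$, and for the other $r$ we take zero. Thus $D_\nu(r)\le Cr^{t/35}$ for all $\nu\in\mathcal L$.

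Algorithm 3.2 therefore selects a variate distributed as $X_t/t$, with $\mathbb P(N>n)\le Cn^{-t/420}$. We multiply it by $t$. For general $t$, we add $m$ independent outputs for $t/m$. □

### 3.5 Limits of black-box sampling

For $t<1$, the exponent in Theorem 3.1 is at least $t/3360$. Part (1) below shows that no exponent above $t$ is possible. Part (2) shows that sampling from an estimate of $\mu^t$ does not give even an approximate uniform guarantee in total variation. Its many-scales construction is in the spirit of the lower bounds of Birgé (1987) for monotone densities.

**Theorem 3.10**

(1) Let $0<t<1$. Every black-box algorithm that samples $\mu^t$ for all $\mu\in\mathcal L$ has $\mathbb E[N^t]=\infty$ at $\mu=\mathrm{Exp}(1)$.

(2) Let $t>0$ and $n\in\mathbb N$. For every estimator $\hat\pi$ of $\mu^t$ based on $n$ variates, there is a $\mu\in\mathcal L$ with $\mathbb E[d_{TV}(\hat\pi,\mu^t)]\ge e^{-t}(1-e^{-t})/5$.

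(3) For $t\in(0,\infty)\setminus\mathbb N$, no black-box algorithm samples $\mu^t$ for all infinitely divisible $\mu$ on $(0,\infty)$.

**Proof**

For Part (1), let $Y$ be the output and $a\in(0,1)$. Conditioning $\mathrm{Exp}(1)$ to exceed $a$ gives its shift by $a$. This law lies in $\mathcal L$, and its $t$-th power is carried by $(ta,\infty)$. Hence $Y>ta$ almost surely on the event that all variates drawn exceed $a$. Since $Y$ is Gamma distributed with shape $t$,
$$ca^t\le\mathbb P(Y\le ta)\le a\sum_{1\le i\le1/a}\mathbb P(N\ge i)+\mathbb P(N>1/a)\le2\mathbb E[\min(aN,1)].$$
Now $a^{-t}\min(aN,1)$ is at most $N^t$ and tends to zero as $a\to0$. If $\mathbb E[N^t]$ were finite, dominated convergence would give a contradiction.

For Part (2), let $L=2n+2$ and let $K$ be large. For $j\le2L$, let $S_j(s)$ be $e^{K^j}$ times a Gamma process with shape $s/(LK^j)$ at time $s$, all independent. Choose $j_i\in\{2i-1,2i\}$ independently and uniformly. Given these choices, let $\mu\in\mathcal L$ be the law at time one of $X_s=\sum_{i=1}^LS_{j_i}(s)$. As $K\to\infty$, $K^{-j}\log S_j(s)$ converges in law to $1-LE/s$, where $E\sim\mathrm{Exp}(1)$.

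Fix $s\in\{1,t\}$. Let $I$ be the largest $i\ge2$ with $S_{j_i}(s)>1$, and let $I=1$ if there is none. The limiting law of $I$ does not depend on $(j_i)$. Given $I$, the summands are independent, and the $I$-th has a decreasing density on $(y_0,\infty)$. Here $y_0=1$ for $I\ge2$ and $y_0=0$ otherwise. Adding the sum $S'$ of the others changes its law in total variation by at most $\mathbb P(S_{j_I}(s)\le y_0+S'\mid I)$, which tends to zero.

Up to a vanishing error, each observed variate therefore depends on only one $j_i$. Even if its index $I$ is revealed, at least $L/2$ of the choices $j_2,\dots,j_L$ remain independent of the data.

Let $B_j=\{x>0:K^{j-1/2}<\log x\le K^{j+1/2}\}$. For $i\ge2$, $\mu^t(B_{j_i})$ tends to
$$w_i=e^{-t(L-i)/L}(1-e^{-t/L})\ge e^{-t}(1-e^{-t})/L,$$
while the mass of the other set of the pair tends to zero. Each unobserved pair thus contributes at least $w_i-o(1)$ to $\mathbb E\sum_j|\hat\pi(B_j)-\mu^t(B_j)|$. The average total variation risk is at least $e^{-t}(1-e^{-t})/4-o(1)$.

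For Part (3), let $\mu$ be Geometric on $\mathbb N$ and let $\nu$ be its shift by one. Every finite sample that is possible under $\nu$ is possible under $\mu$. The output under $\nu$ must therefore lie in $t+\mathbb N_0$. However, $\nu^t$ is carried by the disjoint set $2t+\mathbb N_0$. □

## 4 Examples

### 4.1 Self-decomposable families

The Gamma, Stable, exponentially tilted Stable, positive Linnik, lognormal, and Pareto distributions are self-decomposable, see Bondesson (1992) and Sato (1999). So are the generalized inverse Gaussian and generalized hyperbolic distributions, see Halgreen (1979). Applied to each increment, Theorem 3.1 simulates any of the corresponding Lévy processes exactly on any finite time grid, from a sampler for time one.

All constructions in this paper are measurable in $t$, and the constants can be chosen uniformly on compact sets of $t$. The exponent may therefore be random. This gives Step (2) of Algorithm 2.1 when $\psi$ is the Clayton or Gumbel generator, or one of those numbered 12, 13, and 14 in Hofert (2009, Table 1).

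### 4.2 Discrete distributions

**Theorem 4.1**
For every $t>0$, there is a black-box algorithm which samples $\mu^t$ for all compound Poisson distributions $\mu$ on $\mathbb N_0$.

**Proof**

By adding $\lfloor t\rfloor$ variates, we may assume $0<t<1$. If $\nu$ has Lévy measure $\Pi$ of total mass $\lambda$, then
$$\nu^t(x)=e^{-t\lambda}\sum_{j=0}^x\frac{t^j}{j!}\Pi^{*j}(x),\qquad x\in\mathbb N_0.$$
Hence $\nu^t$ and $\nu$ have the same support, and on it $R_\nu(x):=\nu^t(x)/\nu(x)\ge t^x=:b(x)$. For $t^x\ge r$, put
$$\Lambda_{\mu,r}(x)=\min\big(1/r,\ \inf\{R_\nu(x):d_K(\mu,\nu)\le r,\ \nu(x)>0\}\big),$$
where $\nu$ ranges over the class. Put $\Lambda_{\mu,r}=0$ elsewhere.

Expanding the $t$-th power of the generating function shows that $\nu^t(x)$ is a continuous function of $\nu(0),\dots,\nu(x)$ when $\nu(0)>0$. Thus $\Lambda_{\nu,2r}\uparrow R_\nu$ on the support of $\nu$ as $r\downarrow0$. Moreover, $\Lambda_{\mu,r}\ge\Lambda_{\nu,2r}$ whenever $d_K(\mu,\nu)\le r$. Monotone convergence gives $D_\nu(r)\to0$, and Theorem 3.3 applies. □

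For the families of Ali-Mikhail-Haq, Frank, and Joe, one applies Theorem 4.1 to $V-1$ and adds $t$ to the output.

### 4.3 Arbitrary infinitely divisible generators

Theorem 3.10(3) excludes a universal sampler for $W$. Algorithm 2.1, however, needs only the ratios $E_i/W$.

**Corollary 4.2**
Let $t>0$ and $d\in\mathbb N$. One black-box algorithm samples $(E_1/W,\dots,E_d/W)$ exactly for all infinitely divisible $\mu$ on $(0,\infty)$. Here $W\sim\mu^t$ and $E_1,\dots,E_d\sim\mathrm{Exp}(1)$ are independent.

**Proof**

Consider a Poisson process with random rate $W$, and let $K_j$ be its number of points in $[0,2^j]$. For $V\sim\mu$, a Poisson variable with mean $2^jV$ has a compound Poisson distribution whose $t$-th power is the law of $K_j$. Theorem 4.1 therefore samples the law of each $K_j$.

Sample $K_0$. The sequence $(K_j)$ is Markov, because each term is a binomial thinning of the next. Given $K_j$, draw candidates from the law of $K_{j+1}$ until an independent thinning of the candidate with probability $1/2$ equals $K_j$. This gives the correct conditional law.

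Since $W>0$, eventually $K_j\ge d$. Place the points uniformly within the dyadic blocks according to the counts, and return the first $d$ spacings. □

## 5 Conclusion

A sampler for a self-decomposable distribution suffices to sample each of its convolution powers exactly. The number of calls has a polynomial tail that does not depend on the distribution. For $t<1$, the best uniform tail exponent lies between $t/3360$ and $t$, so a finite expected cost on the whole class is impossible. Compound Poisson distributions on $\mathbb N_0$ also admit an exact algorithm. Through them, the ratios needed in Algorithm 2.1 can be generated for every infinitely divisible $\psi$.

The exact optimal exponent remains open. So do the arithmetic cost of the fitting step and the question whether a finite expected number of calls is possible for large non-integer $t$.
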